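# AN ELEMENTARY PROOF OF THE ONE-BOOTSTRAP LIMIT LAW FOR KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A theorem of Deheuvels [3] states that a single weighted or multinomial bootstrap reproduces, to first order, the sup-norm deviations of multivariate kernel density and regression estimators. We give a short, self-contained proof in his setting: a compactly supported kernel of bounded variation, continuous densities, a design density positive near a compact box, and a conditional moment bound tied to the bandwidth. Conditioning on the weights reduces the original estimators and both bootstraps to one statement about independent sums. We prove it by an exponential moment estimate, Lévy's inequality and a second moment calculation.

The published statement needs two corrections. One constant is misprinted, and the bandwidth condition can be too weak when the response has no uniformly bounded conditional moment of order above two. Our version covers every moment function and bandwidth sequence allowed in [3] for which the conclusion is valid.

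*Keywords:* density estimation, regression estimation, bootstrap, certainty bands, second moment method

*Classification:* 62G07, 62G08, 62G09, 62G15, 62G20

## 1. KERNEL ESTIMATORS OF DENSITY AND REGRESSION

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a random vector $(X,Y)\in\mathbb R^p\times\mathbb R^q$, and a measurable function $\psi:\mathbb R^q\to\mathbb R$. Inequalities between vectors are coordinatewise. Fix nondegenerate compact boxes $I,J\subset\mathbb R^p$, with $I$ in the interior of $J$. Suppose that $(X,Y)$ has a density $f_{X,Y}$ on $J\times\mathbb R^q$. The functions to be estimated are
$$
f(x)=\int f_{X,Y}(x,y)\,dy,\qquad r(x)=\int\psi(y)f_{X,Y}(x,y)\,dy,\qquad m(x)=\frac{r(x)}{f(x)}.
$$
We write $\sigma_\psi^2(x)=\operatorname{Var}(\psi(Y)\mid X=x)$.

As in [3], moments are measured by a continuous increasing function $M:[0,\infty)\to[0,\infty)$, with inverse $M^{\rm inv}$. We require that, for some $\rho>2$ and all large $x$,
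$$
x^{-\rho}M(x)\ \text{ is nonincreasing},\qquad x^{-1}M(x)\ \text{ is nondecreasing}.\tag{1}
$$
The assumptions of [3] on the distribution and on the kernel $K$ are the following.

**(F.1)** The density $f_{X,Y}$ is continuous on $J\times\mathbb R^q$.

**(F.2)** The density $f$ is continuous and positive on $J$.

**(F.3)** $\sup_{x\in J}\mathbb E\big(M(|\psi(Y)|)\mid X=x\big)<\infty$.

**(K.1)** $K$ is integrable, with integral $1$.

**(K.2)** $K(t)=\mu((-\infty,t])$ for a finite signed Borel measure $\mu$ on $\mathbb R^p$ with compact support.

For a bandwidth $h=h_n$, put $K_x(u)=K((x-u)/h^{1/p})$ and
$$
f_n(x)=\frac1{nh}\sum_{i=1}^nK_x(X_i),\qquad r_n(x)=\frac1{nh}\sum_{i=1}^n\psi(Y_i)K_x(X_i),\qquad m_n=\frac{r_n}{f_n}.
$$
The centerings are $\bar f_n=\mathbb Ef_n$, $\bar r_n=\mathbb Er_n$ and $\bar m_n=\bar r_n/\bar f_n$. The value given to a ratio with zero denominator is immaterial, since all denominators will be positive on $I$ with probability tending to one. For $g\in\{f,r,m\}$, set
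$$
\mathcal D_{g,n}=\sup_{x\in I}|g_n(x)-\bar g_n(x)|.
$$
We take the probability space to be complete, so that such suprema are measurable.

The bandwidth conditions of [3] are

**(H.1)** $h_n\to0$;

**(H.2)** $nh_n/\log n\to\infty$;

**(H.3)** $nh_n\log n\,/\,M^{\rm inv}(n)^2\to\infty$.

We shall see that the appropriate form of the last one is

**(H.3′)** $\liminf_{n\to\infty}\ nh_n\log(1/h_n)\,/\,M^{\rm inv}(n)^2>0$.

**Remark 1.1.** Assume (F.3) and (H.1–2–3), and suppose that
$$
\sup_{x\in J}\mathbb E\big(|\psi(Y)|^s\mid X=x\big)<\infty\quad\text{for some }s>2.\tag{2}
$$
Then (H.3′) may be assumed at no cost. Indeed, replacing $M(x)$ by $M(x)+x^s$ and $\rho$ by $\max(\rho,s)$ preserves (1), (F.3) and (H.3), and gives $M^{\rm inv}(n)^2\le n^{2/s}$. For those $n$ with $h_n\ge n^{2/s-1}$ we then have $nh_n\ge M^{\rm inv}(n)^2$. For the others, $\log(1/h_n)\ge(1-2/s)\log n$, and (H.3) applies. This always covers density estimation, where we may take $\psi\equiv1$.

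Put $\delta_n=\{2\log(1/h_n)/(nh_n)\}^{1/2}$ and $\kappa=\int K^2$. Define nonnegative constants by
$$
L_f^2=\kappa\sup_If,\qquad L_r^2=\kappa\sup_I f\,(\sigma_\psi^2+m^2),\qquad L_m^2=\kappa\sup_I\frac{\sigma_\psi^2}{f}.\tag{3}
$$
Exact limit laws of the following kind were obtained by Stute [13], Einmahl and Mason [8], and Deheuvels and Mason [5]. The statement below is the corrected form of Theorem 1.2 of [3].

**Theorem 1.2.** Assume (F.1–2–3), (K.1–2) and (H.1–2). Assume also either (H.3′), or both (H.3) and (2). Then
$$
\mathcal D_{g,n}/\delta_n\xrightarrow{\ \mathbb P\ }L_g\qquad\text{for }g\in\{f,r,m\}.
$$
For $g=f$, condition (2) can be omitted.

## 2. BOOTSTRAPPED ESTIMATORS

Deheuvels and Derzko [4] proposed estimating $\mathcal D_{f,n}$, for $p=1$, from one resample. Deheuvels [3] extended the proposal to regression and to every dimension. He uses weights $W_{1,n},\dots,W_{n,n}$, independent of the data, of one of two kinds.

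**(R.1)** (Mason and Newton [11].) The variables $Z_1,Z_2,\dots$ are independent and identically distributed, with $\mathbb EZ_1=1$, $\mathbb EZ_1^2=2$, and $\mathbb Ee^{tZ_1}<\infty$ for $t$ near $0$. We take $W_{i,n}=Z_i/(Z_1+\dots+Z_n)$ if the denominator is positive, and $W_{i,n}=1/n$ otherwise.

**(R.2)** (Efron [7].) We take $W_{i,n}=Z_i/n$, where $Z_i$ counts the occurrences of $i$ in $n$ independent uniform draws from $\{1,\dots,n\}$.

Set
$$
f_n^*(x)=\frac1h\sum_{i=1}^nW_{i,n}K_x(X_i),\qquad r_n^*(x)=\frac1h\sum_{i=1}^nW_{i,n}\psi(Y_i)K_x(X_i),\qquad m_n^*=\frac{r_n^*}{f_n^*},
$$
and $\mathcal D_{g,n}^*=\sup_{x\in I}|g_n^*(x)-g_n(x)|$. The main result is the corrected form of Theorem 2.1 of [3].

**Theorem 2.1.** Under the assumptions of Theorem 1.2, and for either of the schemes (R.1) and (R.2),
$$
\mathcal D^*_{g,n}/\delta_n\xrightarrow{\ \mathbb P\ }L_g\qquad\text{for }g\in\{f,r,m\}.
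$$
For $g=f$, condition (2) can again be omitted.

**Corollary 2.2.** Under the same assumptions, $\mathcal D_{g,n}=(1+o_{\mathbb P}(1))\,\mathcal D^*_{g,n}$ whenever $L_g>0$.

Thus, if $L_g>0$ and $0<\varepsilon<1$, the band $g_n\pm(1+\varepsilon)\mathcal D_{g,n}^*$ contains $\bar g_n$ throughout $I$ with probability tending to one. With $1-\varepsilon$ in place of $1+\varepsilon$, this probability tends to zero.

The conclusions in [3] are written in the form $(1+o_{\mathbb P}(1))L_g\delta_n$, which we read as $o_{\mathbb P}(\delta_n)$ if $L_g=0$. Our statements otherwise depart from the printed ones in two ways, and both changes are forced.

First, formulas (21) and (30) of [3] omit the term $m^2$ from $L_r^2$. For $\psi\equiv1$ they would give the constant $0$, although $r_n=f_n$ and $r_n^*=f_n^*$ in that case. The value in (3) agrees with formula (39) of [3].

Second, (H.3) alone does not suffice for regression.

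**Proposition 2.3.** Assume (1), (K.1–2), (H.1–2–3), and either (R.1) or (R.2). If (H.3′) fails, there exist $(X,Y)$ and $\psi$ satisfying (F.1–2–3) such that neither $\mathcal D^*_{r,n}/\delta_n$ nor $\mathcal D^*_{m,n}/\delta_n$ is bounded in probability.

An example is $M(x)=x^2$ with $h_n=(\log n)^{-1/2}$. Consequently, for each $M$ and $(h_n)$ allowed in [3], either Theorem 2.1 applies or the published statement has a counterexample.

**Remark 2.4.** In [3], scheme (R.1) is reduced to a multivariate extension of the limit law of [5]. Scheme (R.2) is referred to a Poisson approximation whose details are postponed. The underlying method, due to Einmahl and Mason [8] (see also Varron and Van Keilegom [14]), uses entropy estimates, a moment bound for VC classes and Talagrand's inequality for the upper bound, and Poissonization for the lower bound. It also yields almost sure results and handles other kernels, which we do not consider. Another approach to bootstrap suprema is through the Gaussian couplings of Chernozhukov, Chetverikov and Kato [2]. These rest on Slepian–Stein methods and empirical process inequalities, and assume four moments. The proof below uses none of these results.

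**Remark 2.5.** The individual devices that we combine are known. Kernel sums with continuous coefficients come from [8]. Conditioning on weights is familiar from the theory of the weighted bootstrap (see Præstgaard and Wellner [12]). Passing from a kernel of bounded variation to an empirical distribution function is classical (see [13]), as is iterating a maximal inequality over coordinates (see Wichura [15]). The exclusion of two large summands follows an idea of Erdős [9]. Truncated averages of likelihood ratios are used in testing theory (see Dümbgen and Spokoiny [6]) and for multiplicative chaos (see Berestycki [1]).

## 3. PROOFS

### 3.1. Reduction to one weighted sum

By Remark 1.1, we may assume (H.3′) in §§3.1–3.3. Throughout, $n$ is large, and $C$ denotes a constant that may change from line to line but does not depend on $n$, on indices or on points. Put
$$
b=h^{1/p},\qquad \ell=\sqrt{2\log(1/h)},\qquad a=\ell\sqrt{nh},\qquad \Psi(y)=(\psi(y),1)^{\top}.
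$$
Then $h=e^{-\ell^2/2}$. By (H.1–2), we have $\ell\to\infty$, $\ell^2\le2\log n$, $a\to\infty$ and $\delta_n=\ell/\sqrt{nh}\to0$. We first record some consequences of the assumptions.

*The moment function.* Making $M$ linear on a suitable initial interval affects none of the hypotheses. So we may assume that (1) holds on $(0,\infty)$, that is,
$$
tM(x)\le M(tx)\le t^\rho M(x)\qquad(t\ge1,\ x\ge0).\tag{4}
$$
Condition (H.3′) says that $M^{\rm inv}(n)\le Ca$. Hence
$$
n\le CM(a)\le Ca^\rho.\tag{5}
$$
It also gives $M^{\rm inv}(n)^2=o(n)$, so that $x^2/M(x)\to0$ as $x\to\infty$, by monotonicity.

*The distribution.* By (F.2–3), (4) and the last observation,
$$
\sup_{u\in J}\int M(|\Psi(y)|)f_{X,Y}(u,y)\,dy<\infty,\qquad
\lim_{\tau\to\infty}\sup_{u\in J}\int_{|\Psi|>\tau}|\Psi(y)|^2f_{X,Y}(u,y)\,dy=0.\tag{6}
$$
By (F.1–2) and Scheffé's lemma, $u\mapsto f_{X,Y}(u,\cdot)$ is continuous from $J$ to $L^1$. Together with (6), this shows that the matrix
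$$
\Gamma(u)=\int\Psi(y)\Psi(y)^\top f_{X,Y}(u,y)\,dy
$$
is continuous on $J$. Its entries are $f(\sigma_\psi^2+m^2)$, $r$ and $f$.

*The kernel.* Choose $R$ such that $(-R,R)^p$ contains the support of $\mu$. The bounded function $K$ vanishes where some $t_j\le-R$. On $\{t_j\ge R\}$ it does not depend on $t_j$, so integrability and right-continuity force it to vanish there too. Thus $K_x$ vanishes outside $x+[-Rb,Rb]^p$. We call the slightly larger cube
$$
Q_x=x+[-(R+1)b,(R+1)b]^p
$$
the *window* at $x$. It has volume $Ch$, and lies in $J$ when $x\in I$. In particular, $\bar f_n\to f$ and $\bar r_n\to r$ uniformly on $I$.

Both theorems follow from the next statement.

**Proposition 3.1.** Assume (F.1–2–3), (K.1–2), (H.1–2) and (H.3′). Let $w_i=w_{i,n}$, $1\le i\le n$, be real weights, jointly independent of the data, such that
$$
\frac1n\sum_iw_i^2\xrightarrow{\ \mathbb P\ }1,\qquad\frac1n\sum_i|w_i|^{\rho+1}=O_{\mathbb P}(1).\tag{7}
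$$
Set
$$
S(x)=\frac1{\sqrt{nh}}\sum_iw_i\big\{\Psi(Y_i)K_x(X_i)-\mathbb E[\Psi(Y)K_x(X)]\big\}.
$$
For a continuous function $c:I\to\mathbb R^2$, put $v(x)=\kappa\,c(x)^\top\Gamma(x)c(x)$ and $\sigma=(\max_Iv)^{1/2}$. Then
$$
\ell^{-1}\sup_{x\in I}|c(x)\cdot S(x)|\xrightarrow{\ \mathbb P\ }\sigma.
$$

*Proof of Theorems 1.2 and 2.1.* Take $w_i=1$ for the first theorem and $w_i=nW_{i,n}-1$ for the second. In the second case $\sum_iw_i=0$, so the expectations in $S$ cancel. Therefore $S/\sqrt{nh}$ equals
$$
(r_n-\bar r_n,\ f_n-\bar f_n)\qquad\text{or}\qquad(r_n^*-r_n,\ f_n^*-f_n),
$$
respectively.

Under (R.1), condition (7) follows from the law of large numbers. Under (R.2), the bound $\mathbb Ee^{Z_i}\le e^{e-1}$ gives its second part. For the first part, $\sum_iw_i^2=\sum_iZ_i(Z_i-1)$ is twice the number of pairs of draws that coincide. These $\binom n2$ coincidences are pairwise independent, each with probability $1/n$. So $n^{-1}\sum_iw_i^2$ has mean $1-1/n$ and variance at most $2/n$.

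The choices $c=(0,1)$ and $c=(1,0)$ now prove the assertions for $f$ and $r$. They also show that $\sup_I|S|=O_{\mathbb P}(\ell)$. Hence $f_n,f_n^*\to f$ and $r_n,r_n^*\to r$, uniformly on $I$ in probability. The identity
$$
\frac{r''}{f''}-\frac{r'}{f'}=\frac{(r''-r')-(r'/f')(f''-f')}{f''}
$$
then shows that $m_n-\bar m_n$, respectively $m_n^*-m_n$, equals $c\cdot S/\sqrt{nh}+o_{\mathbb P}(\delta_n)$ uniformly on $I$, with $c=(1,-m)/f$. For this choice, $v=\kappa\sigma_\psi^2/f$. ∎

### 3.2. Two exponential moment bounds

**Lemma 3.2.** If $T$ is a finite sum of independent centered variables, each bounded in absolute value by $\beta\le1$, then
$$
\big|\log\mathbb Ee^T-\tfrac12\operatorname{Var}T\big|\le\beta\operatorname{Var}T.
$$

*Proof.* By independence it suffices to treat one summand, of variance $s^2$. Write $\mathbb Ee^T=1+u$. Since $|e^z-1-z-z^2/2|\le|z|^3/4$ for $|z|\le1$, we have $|u-s^2/2|\le\beta s^2/4$. Hence $0\le u\le s^2\le\beta$, and $|\log(1+u)-u|\le u^2/2\le\beta s^2/2$. ∎

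We recall Lévy's inequality [10, Proposition 2.3]. If $\zeta_1,\dots,\zeta_n$ are independent symmetric random vectors in a finite-dimensional normed space, then, for $u>0$,
$$
\mathbb P\Big(\max_{k\le n}\|\zeta_1+\dots+\zeta_k\|>u\Big)\le2\,\mathbb P\big(\|\zeta_1+\dots+\zeta_n\|>u\big).
$$

**Lemma 3.3.** Let the pairs $(X_i,\eta_i)\in\mathbb R^p\times[-\frac12,\frac12]$, $1\le i\le n$, be independent, and put
$$
\Delta=\sup_{t\in\mathbb R^p}\Big|\sum_i\big(\eta_i1_{\{X_i\le t\}}-\mathbb E[\eta_i1_{\{X_i\le t\}}]\big)\Big|.
$$
Then $\mathbb Ee^\Delta\le2^{p+1}\exp\big(6\sum_i\mathbb E\eta_i^2\big)$.

*Proof.* Let $\epsilon_i$ be independent uniform signs, independent of the pairs. We claim that
$$
\mathbb Ee^\Delta\le\mathbb E\exp\Big(2\sup_t\Big|\sum_i\epsilon_i\eta_i1_{\{X_i\le t\}}\Big|\Big)\le2^p\,\mathbb E\exp\Big(2\Big|\sum_i\epsilon_i\eta_i\Big|\Big).
$$
The first inequality is the usual symmetrization: replace the expectations by an independent copy using Jensen's inequality, insert the signs, and use convexity.

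For the second, condition on the pairs and order them by the first coordinate of $X_i$. The supremum over $t_1$ is then at most a maximum over partial sums. Regard the summands as functions of $(t_2,\dots,t_p)$, with the sup-norm. Lévy's inequality removes the constraint on the first coordinate at the cost of a factor $2$. Repeating this for each coordinate proves the claim.

Finally, use $e^{|z|}\le e^z+e^{-z}$ and Lemma 3.2 with $\beta=1$. ∎

### 3.3. Proof of Proposition 3.1

It suffices to treat deterministic weights satisfying (7). Indeed, a conclusion valid for every such sequence of weight vectors holds uniformly over the sets
$$
\Big\{w\in\mathbb R^n:\ \Big|\frac1n\sum_iw_i^2-1\Big|\le\varepsilon_n,\ \ \frac1n\sum_i|w_i|^{\rho+1}\le A\Big\},
$$
for any fixed $A$ and any $\varepsilon_n\to0$. If $A$ is large and $\varepsilon_n$ decreases slowly, random weights satisfying (7) lie in these sets with probability arbitrarily close to one, and we can condition on them. From now on, the weights are deterministic.

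**Step 1. Truncation.** Put
$$
B=a\ell^{-5},\qquad V_i=w_i\Psi(Y_i)1_{\{X_i\in J\}},\qquad U_i=V_i1_{\{|V_i|\le B\}},
$$
$$
H(x)=\frac1{\sqrt{nh}}\sum_i\big\{U_iK_x(X_i)-\mathbb E[U_iK_x(X_i)]\big\}.
$$
Call an index $i$ *large* if $|V_i|>B$. This forces $|\Psi(Y_i)|>\tau_n:=B/\max_j|w_j|$. We have $\tau_n\to\infty$, because $a\ge n^{1/\rho}/C$, $\max_j|w_j|\le Cn^{1/(\rho+1)}$ and $\ell^2\le2\log n$.

We show that each large term is negligible and that no window contains two of them. By (4), $M(|V_i|)\le(1+|w_i|)^\rho M(|\Psi(Y_i)|)$, and by (7), $\sum_i(1+|w_i|)^\rho\le Cn$. For fixed $0<\varepsilon<1$, Markov's inequality and (4)–(6) therefore give
$$
\sum_i\mathbb P(|V_i|>\varepsilon a)\le\frac{Cn}{\varepsilon^\rho M(a)}\,\mathbb E\big[M(|\Psi(Y)|);\ |\Psi(Y)|>\tau_n,\ X\in J\big]\to0.
$$
Thus $\max_i|V_i|=o_{\mathbb P}(a)$.

Next, $M(x)/x$ is nondecreasing, and $M(B)\ge n\ell^{-5\rho}/C$ by (4) and (5). So, for every Borel set $D\subset\mathbb R^p$,
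$$
\sum_i\mathbb P(i\text{ large},\,X_i\in D)\le\frac1B\sum_i\mathbb E\big[|V_i|;\ i\text{ large},\,X_i\in D\big]\le\frac{Cn\operatorname{vol}D}{M(B)}\le C\ell^{5\rho}\operatorname{vol}D.\tag{8}
$$
Apply (8) to $J$, and then to a cube of side $4(R+1)b$ centered at $X_i$. By independence, the expected number of pairs of distinct large indices $i,j$ with $X_i,X_j$ in a common window is at most $C\ell^{10\rho}h\to0$. When there is no such pair, (8) with $D=Q_x$ yields
$$
\sup_I|S-H|\le\frac C{\sqrt{nh}}\Big(\max_i|V_i|+B\ell^{5\rho}h\Big)=o_{\mathbb P}(\ell).
$$
It remains to prove that $\ell^{-1}\sup_I|G|\to\sigma$ in probability, where $G=c\cdot H$.

**Step 2. Exponential moments.** Let $\gamma_i(x)=(c(x)\cdot U_i)K_x(X_i)$. The truncation only affects values with $|\Psi|>\tau_n$. Hence (6) and the continuity of $\Gamma$ give, uniformly in $i$ and $x\in I$,
$$
|\mathbb E\gamma_i(x)|\le C|w_i|h,\qquad\mathbb E\gamma_i(x)^2=w_i^2h\,\big(v(x)+o(1)\big).
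$$
Also, $\gamma_i(x)\gamma_i(x')=0$ if $Q_x$ and $Q_{x'}$ are disjoint. Therefore, uniformly,
$$
\operatorname{Var}G(x)=v(x)+o(1),\qquad\operatorname{Cov}(G(x),G(x'))=O(h)\quad\text{if }Q_x\cap Q_{x'}=\emptyset.\tag{9}
$$
The independent summands of $G(x)$ are bounded by $CB/\sqrt{nh}=C\ell^{-4}$. For $t,t'=O(\ell)$, Lemma 3.2 applies with $\beta=O(\ell^{-3})$ and variance $O(\ell^2)$. It gives, uniformly in $x,x'\in I$,
$$
\log\mathbb Ee^{tG(x)+t'G(x')}=\tfrac12\operatorname{Var}\big(tG(x)+t'G(x')\big)+O(1/\ell).\tag{10}
$$

**Step 3. The lower bound.** We may suppose that $\sigma>0$, and rescale $c$ so that $\sigma=1$. Take a cube in $I$ of volume $1/\ell$ that contains a maximizer of $v$. In it, choose points $x_1,\dots,x_N$ with disjoint windows, where
$$
N\ge\frac1{C\ell h}=e^{\ell^2/2+o(\ell^2)}.
$$
The variables $G_j=G(x_j)$ have variance $1+o(1)$, uniformly in $j$. Fix $0<\varepsilon<1/2$, and put $s=\varepsilon\ell$, $t=\ell-s$ and
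$$
\Lambda_j=\frac{e^{tG_j}}{\mathbb Ee^{tG_j}},\qquad A_j=\{|G_j-t|\le s\},\qquad\Theta=\frac1N\sum_j\Lambda_j1_{A_j}.
$$
From (9) and (10) we obtain, uniformly in $j\ne k$,
$$
\begin{aligned}
\mathbb E[\Lambda_j1_{A_j^c}]&\le\sum_\pm\mathbb E\big[\Lambda_je^{\pm s(G_j-t)-s^2}\big]=2e^{-s^2/2+o(\ell^2)}=o(1),\\
\Lambda_j1_{A_j}&\le e^{t\ell-t^2/2+o(\ell^2)}=e^{(1-\varepsilon^2)\ell^2/2+o(\ell^2)}=o(N),\\
\mathbb E[\Lambda_j\Lambda_k]&=\exp\{t^2\operatorname{Cov}(G_j,G_k)+O(1/\ell)\}=1+o(1).
\end{aligned}
$$
Since $\mathbb E\Lambda_j=1$, the first line gives $\mathbb E\Theta\to1$. The second shows that the diagonal terms contribute $o(1)$ to $\mathbb E\Theta^2$. The third shows that the other terms contribute at most $1+o(1)$. By the Cauchy–Schwarz inequality,
$$
\mathbb P\Big(\max_jG_j\ge(1-2\varepsilon)\ell\Big)\ge\mathbb P(\Theta>0)\ge\frac{(\mathbb E\Theta)^2}{\mathbb E\Theta^2}\to1.
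$$

**Step 4. The upper bound.** Divide $I$ into at most $C\ell^{4p}/h=e^{\ell^2/2+o(\ell^2)}$ boxes $[z,z']$ with sides at most $b\ell^{-4}$. Fix $\theta>\sigma$. Markov's inequality and (9)–(10), with $t=\pm\ell/\theta$ and $t'=0$, give for the lower corners $z$
$$
\mathbb P\Big(\max_z|G(z)|>\theta\ell\Big)\le\exp\Big\{\frac{\ell^2}2-\ell^2+\frac{\sigma^2\ell^2}{2\theta^2}+o(\ell^2)\Big\}\to0.\tag{11}
$$
Applied with $c=(1,0)$ and $c=(0,1)$, this also gives $\max_z|H(z)|=O_{\mathbb P}(\ell)$.

Now fix one box and a coordinate vector $\mathbf e\in\mathbb R^2$, and let
$$
\omega=\sup_{z\le x\le z'}|\mathbf e\cdot(H(x)-H(z))|.
$$
For $x$ in this box, both $K_x$ and $K_z$ vanish outside $Q_z$. Hence (K.2) gives
$$
K_x(u)-K_z(u)=\int1_{D_s}(u)\,1_{\{u\le x-bs\}}\,\mu(ds),
$$
where
$$
D_s=\{u\in Q_z:\ u\le z'-bs,\ u\not\le z-bs\}.
$$
The set $D_s$ is covered by $p$ slabs of $Q_z$ of width $b\ell^{-4}$, so its volume is at most $Ch\ell^{-4}$.

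Write $\|\mu\|=|\mu|(\mathbb R^p)$, and let $\Delta_s$ be the supremum in Lemma 3.3 for
$$
\eta_i=\frac{\|\mu\|\,\ell^2}{\sqrt{nh}}\,(\mathbf e\cdot U_i)\,1_{D_s}(X_i).
$$
Then $|\eta_i|\le\|\mu\|\ell^{-2}\le\frac12$, and $\sum_i\mathbb E\eta_i^2\le C$ uniformly in $s$. Moreover, $\ell^2\omega\le\int\Delta_s\,|\mu|(ds)/\|\mu\|$. Jensen's inequality and Lemma 3.3 give
$$
\mathbb Ee^{\ell^2\omega}\le\int\mathbb Ee^{\Delta_s}\,\frac{|\mu|(ds)}{\|\mu\|}\le C,\qquad\text{so that}\qquad\mathbb P(\omega>1)\le Ce^{-\ell^2}.
$$
By a union bound, with probability tending to one, $\omega\le1$ for every box and both coordinates. On this event, uniformly over the boxes and over $x\in[z,z']$,
$$
|G(x)-G(z)|\le|c(x)|\,|H(x)-H(z)|+|c(x)-c(z)|\,|H(z)|\le C+o(1)\,O_{\mathbb P}(\ell).
$$
With (11), this gives $\sup_I|G|\le\theta\ell+o_{\mathbb P}(\ell)$. Since $\theta>\sigma$ here and $\varepsilon$ in Step 3 are arbitrary, Proposition 3.1 is proved. ∎

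### 3.4. Necessity of the bandwidth condition

We finally prove Proposition 2.3, which is not used in the proofs above. Normalize $M$ as in (4), and write $a_n$ for $a$. Since (H.3′) fails, there are increasing integers $n_k\ge2^k$, $k\ge1$, with $a_{n_k}\le4^{-k}M^{\rm inv}(n_k)$. Put $y_k=2^{-k}M^{\rm inv}(n_k)$. Then
$$
y_k\ge2^ka_{n_k},\qquad M(y_k)\le2^{-k}n_k.
$$
Let $(X,Y)$ be standard normal in $\mathbb R^{p+q}$. Choose $\psi$ so that the law of $\psi(Y)$ places mass $1/(2n_k)$ at each of $\pm y_k$, for every $k$, and the remaining mass at $0$. Then $\mathbb EM(|\psi(Y)|)\le1$, and (F.1–2–3) hold.

Take $n=n_k$ and $w_i=nW_{i,n}-1$, and fix $t_0$ with $K(t_0)\ne0$. By (7) and Hölder's inequality, there is a $\gamma>0$ such that, for large $k$, with probability at least $1/2$, at least $\gamma n$ indices have $|w_i|\ge1/2$. By independence, with probability bounded away from zero, some $i\le n$ then satisfies
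$$
|w_i|\ge\tfrac12,\qquad|\psi(Y_i)|=y_k,\qquad x:=X_i+bt_0\in I.
$$
Condition on the weights, on all $X_j$ and on all $|\psi(Y_j)|$, and take the first such $i$. The sign of $\psi(Y_i)$ is uniform and independent of the other signs. Reversing it changes $r_n^*(x)-r_n(x)$ and $m_n^*(x)-m_n(x)$, in absolute value, by
$$
\lambda|w_i|\qquad\text{and}\qquad\lambda\Big|\frac{w_i}{f_n^*(x)}+\frac1{f_n^*(x)}-\frac1{f_n(x)}\Big|,
$$
respectively, where
$$
\lambda=\frac{2y_k|K(t_0)|}{nh}\ge2^{k+1}|K(t_0)|\,\delta_n.
$$
The density parts of Theorems 1.2 and 2.1 hold under (H.3), so $f_n,f_n^*\to f$ uniformly on $I$ in probability. Outside an event of vanishing probability that does not involve the signs, both changes are therefore at least $2^k\delta_n/C$. In each case, at least one of the two signs produces a deviation of at least half the change. Hence each of $\mathcal D^*_{r,n_k}/\delta_{n_k}$ and $\mathcal D^*_{m,n_k}/\delta_{n_k}$ exceeds $2^k/C$ with probability bounded away from zero. ∎

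## REFERENCES

[1] N. Berestycki: An elementary approach to Gaussian multiplicative chaos. Electron. Commun. Probab. *22* (2017), paper 27.

[2] V. Chernozhukov, D. Chetverikov, and K. Kato: Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. Stochastic Process. Appl. *126* (2016), 3632–3651.

[3] P. Deheuvels: One bootstrap suffices to generate sharp uniform bounds in functional estimation. Kybernetika *47* (2011), 855–865.

[4] P. Deheuvels and G. Derzko: Asymptotic certainty bands for kernel density estimators based upon a bootstrap resampling scheme. In: Statistical Models and Methods for Biomedical and Technical Systems, Birkhäuser, Boston 2008, pp. 171–186.

[5] P. Deheuvels and D. M. Mason: General asymptotic confidence bands based on kernel-type function estimators. Statist. Infer. Stoch. Processes *7* (2004), 225–277.

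[6] L. Dümbgen and V. G. Spokoiny: Multiscale testing of qualitative hypotheses. Ann. Statist. *29* (2001), 124–152.

[7] B. Efron: Bootstrap methods: Another look at the jackknife. Ann. Statist. *7* (1979), 1–26.

[8] U. Einmahl and D. M. Mason: An empirical process approach to the uniform consistency of kernel-type function estimators. J. Theoret. Probab. *13* (2000), 1–37.

[9] P. Erdős: On a theorem of Hsu and Robbins. Ann. Math. Statist. *20* (1949), 286–291.

[10] M. Ledoux and M. Talagrand: Probability in Banach Spaces. Springer, Berlin 1991.

[11] D. M. Mason and M. A. Newton: A rank statistics approach to the consistency of a general bootstrap. Ann. Statist. *20* (1992), 1611–1624.

[12] J. Præstgaard and J. A. Wellner: Exchangeably weighted bootstraps of the general empirical process. Ann. Probab. *21* (1993), 2053–2086.

[13] W. Stute: The oscillation behavior of empirical processes: The multivariate case. Ann. Probab. *12* (1984), 361–379.

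[14] D. Varron and I. Van Keilegom: Uniform in bandwidth exact rates for a class of kernel estimators. arXiv:1201.5507.

[15] M. J. Wichura: Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. Ann. Math. Statist. *40* (1969), 681–687.
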